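\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf An Order Condition for Kernel Negative Controls: Uniqueness, Existence, and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With categorical negative controls, the equation for the confounding bridge at a given dose has $K$ rows and $N$ unknowns, where $K$ and $N$ are the numbers of levels of the negative control treatment and outcome. The classical order condition is $N\le K$. Kernel estimators tie the doses together through a tensor product RKHS. I ask whether this changes the order condition. For Mat\'ern kernels it does not. For Gaussian kernels it does. Let $\rho$ be the squared ratio of the lengthscale of the bridge to that of the first stage. With a scalar dose and $N>K$, for almost every first stage, the dose response is identified when $\rho$ is above
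$$\rho^*=\max\left\{\frac{N-K-1}{K},\ \frac{N-K}{N-1}\right\}$$
and is not identified when $\rho$ is below it. Thus a common lengthscale allows $N=2K$ for every $K\geq2$. Existence of a bridge in the RKHS has the same threshold, with the sides reversed. Above the threshold the minimax rate is $n^{-\Theta(1/\log\log n)}$, and two stage kernel ridge regression has a rate of this form. With continuous covariates and $\rho>1$, the permissible $N$ grows exponentially in their number.
\end{abstract}

\section{Introduction}

\textit{Completeness} is the assumption that a negative control treatment $Z$ varies richly enough to reveal every function of an unobserved confounder $U$. Together with a negative control outcome $W$, it allows an analyst to recover the effect of a treatment $D$ on an outcome $Y$ by solving an equation for a confounding bridge $h_0$ \cite{miao}. The assumption is used separately at each value of the treatment and the covariates $X$. For categorical variables, it requires $Z$ to have at least as many levels as $U$.

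Suppose, for example, that $D$ is a dose, $U$ is one of four income brackets, $W$ is a noisy report of the bracket, and $Z$ is a binary measure of education. At each dose there are two equations in four unknowns, so the usual analysis stops. However, the estimator of Singh \cite{singh} does not work dose by dose. It places $h_0$ in a tensor product reproducing kernel Hilbert space (RKHS), and in practice it uses the same Gaussian kernel for the dose in both stages. It returns an answer in this example. Is that answer causal? More generally, what is the order condition of the tensor product model?

I answer this question for a typical first stage $\mathbb{P}(w|d,x,z)$, meaning almost every draw from any member of a broad family of Gaussian laws. There are three contributions.

{\bf Conceptual.} I derive the exact order condition for a scalar dose, apart from its boundary point. The example above is identified, for every bridge in the RKHS. It would not be identified with six brackets, or with a Mat\'ern kernel. The choice between two standard kernels is therefore an identifying assumption. The same threshold determines when every regular reduced form has a bridge in the RKHS. For this setting, that answers a question raised in \cite[Appendix B]{singh}.

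{\bf Statistical.} In the newly identified region, the kernel estimator is uniformly consistent without completeness and without a source condition. Its rate is faster than every power of $\log n$. A lower bound of the same form shows that no estimator has a polynomial rate.

{\bf Technical.} The proofs locate the point at which multiplication by a rectangular matrix of Gaussian entire functions passes from injective to solvable. The main step is a subexponential bound on least singular values for the associated random block Toeplitz matrices.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:id} gives the order condition, Section~\ref{sec:rates} gives the rates, and Section~\ref{sec:conc} states what remains open. All proofs are in the appendices.

\section{Related work}\label{sec:related}

The model and estimator come from \cite{singh}; a closely related estimator appears in \cite{mastouri}. Both papers identify treatment effects by completeness, following \cite{miao}. See \cite{guo} for a recent account of the resulting restrictions on the numbers of levels. The source condition of \cite{singh} makes $h_0$ orthogonal to the null space of the first stage, and \cite{meunier} proves convergence of kernel instrumental variable regression to the solution of minimum norm. Neither determines when the null space is trivial. Shen et al.\ \cite{shen} obtain upper and lower rates with observed covariates and Gaussian kernels, taking identification as an assumption. Without completeness, \cite{kallus} identify effects when a treatment bridge also exists, and \cite{ghassami} give bounds.

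In econometrics, variation of the first stage in a covariate is known to compensate for missing instruments under structural restrictions. These include separability \cite{caetano}, matching of selection probabilities across covariate values \cite{feng}, and a parametric outcome equation \cite{gao}. In spatial statistics, Datta and Stein \cite{datta} characterize when one constant slope is estimable from the relative smoothness of exposure and confounder. Here all $N$ coefficients are unknown functions in an infinite dimensional space. They may depend on the first stage in any way, and for some $(K,N)$ they may have the shorter lengthscale.

Mathematically, the closest result is due to Lyons and Zhai \cite{lyons}, who determine when the zeros of a complex Gaussian analytic function are a uniqueness set for a Fock space. That settles the equation $\Gamma_1f_1+\Gamma_2f_2=0$, in which $f_2$ must vanish on the zeros of $\Gamma_1$. Larger systems do not reduce to a zero set in this way. The degree count behind my threshold is classical for polynomial matrices \cite{forney}. I also borrow the device of isolating one monomial of a determinant by a matching \cite{fan}, and the trace comparison used in density theorems \cite{ramanathan}. I know of no earlier order condition for the tensor product model.

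\section{Learning problem}\label{sec:problem}

\subsection{RKHS background}

Write $T=(D,X)\in\Omega=[-1,1]^p$, so $p=1$ means that there are no covariates. Let $Z\in\{1,\dots,K\}$ and $W\in\{1,\dots,N\}$. Throughout, $N>K\ge1$, $|Y|\le1$, and $(T,Z)$ has a density that is bounded away from zero.

Let $H_a$ be the RKHS of the Gaussian kernel $\exp(-a|t-t'|^2/2)$, whose lengthscale is $a^{-1/2}$. Writing $t^2=\sum_lt_l^2$, an orthonormal basis is \cite{steinwart}
$$
e^a_j(t)=\sqrt{a^{|j|}/j!}\;t^je^{-at^2/2},\qquad j\in\mathbb{N}_0^p .
$$
Let $H_a^\circ$ be the dense subspace of functions whose coefficients in this basis decay geometrically. It contains all finite kernel expansions. With the indicator kernel for $W$, the tensor product RKHS for the bridge is $\cH=H_\alpha\otimes\mathbb{R}^N$. I regard $h\in\cH$ as a vector $h(t)$ with entries $h_w(t)=h(t,w)$.

\subsection{Negative controls}

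\begin{assumption}[Negative controls with a kernel bridge]\label{a:nc}
Assume
\begin{enumerate}
\item $Y=Y^{(D)}$ and $(\{Y^{(d)}\},W)\indep(D,Z)\mid U,X$, and $(D,Z)$ has a positive density given $(U,X)$.
\item Some $h_0\in\cH$ satisfies $\mathbb{E}[Y^{(d)}|U,X]=\mathbb{E}[h_0(d,X,W)|U,X]$ for all $d$.
\end{enumerate}
\end{assumption}

The bridge is defined at the latent level, as in \cite{kallus}. Suppose $p=1$, $U$ has $N$ levels, and the matrix $\mathbb{P}(w|u)$ is invertible. Then the second condition says exactly that the dose response of each latent class lies in $H_\alpha$.

Define the $K\times N$ first stage $P_{zw}(t)=\mathbb{P}(W=w|T=t,Z=z)$, and the reduced form $\gamma_0(t)\in\mathbb{R}^K$ with entries $\mathbb{E}[Y|T=t,Z=z]$. Iterated expectations give
\begin{equation}\label{eq:bridge}
\gamma_0(t)=P(t)h_0(t),\qquad \theta_0(d):=\mathbb{E}[Y^{(d)}]=\mathbb{E}[h_0(d,X,W)].
\end{equation}
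Fix the law of $(T,Z,W)$. A \textit{structure} is a joint law of all the variables that has this margin and satisfies Assumption~\ref{a:nc}. A quantity is \textit{identified} if it agrees across any two structures with the same law of $(Y,T,Z,W)$.

\subsection{Typical first stages}

An order condition is a statement about generic first stages, since a degenerate first stage can defeat any count. In finite dimensions, generic refers to Lebesgue measure. Here I use Gaussian measures.

\begin{definition}[Typical first stage]\label{def:typical}
Fix $\beta>0$. For $z\le K$ and $w<N$, let
$$
P_{zw}=\frac1N+G_{zw},\qquad G_{zw}=\sum_jg_{zwj}e_j^\beta ,
$$
and let the last column of $P$ make each row sum to one. The $g_{zwj}$ are independent Gaussian variables with variances $\tau_j^2$. The numbers $\tau_j$, $1/\tau_j$, and $|\mathrm{E}g_{zwj}|$ grow at most polynomially in $|j|$. A statement holds for \textit{almost every first stage} if it holds almost surely, conditionally on all entries of $P$ being positive on $\Omega$.
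\end{definition}

The conditioning event has positive probability because the span of the $e^\beta_j$ is dense in $C(\Omega)$. Zero means and constant $\tau_j$ give the stationary Gaussian process with the Gaussian covariance kernel. The choice $\tau_j=\tau(1+|j|)^{-p}$ gives a perturbation, as small as one likes in RKHS norm, of any given $G$ with entries in $H_\beta$. The randomness only defines the exceptional set. Afterwards $P$ is fixed, and $h_0$ is arbitrary. The squared ratio of lengthscales is
$$\rho=\beta/\alpha .$$

\section{Identification}\label{sec:id}

\subsection{Scalar dose}

As a benchmark, finite smoothness does nothing to relax the classical condition.

\begin{proposition}[Mat\'ern kernels]\label{prop:matern}
Let $p=1$, and replace $H_\alpha$ by a Sobolev space on $\Omega$ of any order. For almost every first stage, $\theta_0$ is not identified.
\end{proposition}

The first main result describes the Gaussian kernel.

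\begin{theorem}[Order condition]\label{thm:order}
Let $p=1$ and
$$
\rho^*=\max\left\{\frac{N-K-1}{K},\ \frac{N-K}{N-1}\right\}.
$$
The following hold for almost every first stage.
\begin{enumerate}
\item If $\rho>\rho^*$, then $h\mapsto Ph$ is injective on $\cH$, so $h_0$ and $\theta_0$ are identified. There is a $\gamma\in(H_\beta^\circ)^K$ for which $Ph=\gamma$ has no solution in $\cH$.
\item If $\rho<\rho^*$, then $Ph=\gamma$ has a solution in $\cH$ for every $\gamma\in(H_\beta^\circ)^K$. Neither $h_0$ nor $\theta_0$ is identified.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:id} for the proof. The threshold does not depend on the means or variances in Definition~\ref{def:typical}. Setting $\rho=1$ gives the case of one kernel in both stages.

\begin{corollary}[Common lengthscale]
Let $p=1$, $K\ge2$, and $\alpha=\beta$. For almost every first stage, the dose response is identified if $N\le2K$, and it is not identified if $N\ge2K+2$.
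\end{corollary}

For $(K,N)=(2,3)$ the threshold is $1/2$, so the bridge may vary on a shorter scale than the first stage. For $K=1$ there is no negative control treatment at all, and the threshold is $\max\{N-2,1\}$.

In both regimes $P(d)$ has full row rank at every dose (Appendix~\ref{app:id}), so the bridge equation can always be solved dose by dose, as in \cite[Appendix B]{singh}. Theorem~\ref{thm:order} says when such solutions can be assembled into an element of $\cH$.

A heuristic count explains the formula. Put $\bar h=N^{-1}\sum_wh_w$ and $\tilde h=(h_w-h_N)_{w<N}$. Then
\begin{equation}\label{eq:split}
Ph=\bar h\one+G\tilde h .
\end{equation}
An element of $H_a$ behaves like a polynomial of degree proportional to $a$, and degrees add under multiplication. There are two ways to make \eqref{eq:split} vanish. The first is to solve $G\tilde h=0$, which should be possible when $(N-1)\alpha>K(\alpha+\beta)$. The second is to make the $K$ entries of $G\tilde h$ equal and let $\bar h$ absorb their common value. This confines $\tilde h$ to degree $\alpha-\beta$, so it should be possible when $(N-1)(\alpha-\beta)>(K-1)\alpha$. These are the two branches of $\rho^*$. The proof shows that both mechanisms work and that nothing else does better.

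\subsection{Covariates}

Each continuous covariate multiplies the gain.

\begin{theorem}[Order condition with covariates]\label{thm:cov}
Let $p\ge1$. The following hold for almost every first stage.
\begin{enumerate}
\item Suppose $\rho>1$, or $\rho=1$ and $K\ge2$. If there are positive integers with $K_1\cdots K_p\le K$ and
$$N-1\le\prod_{l=1}^p\big(\lceil(1+\rho)K_l\rceil-1\big),$$
then $h\mapsto Ph$ is injective on $\cH$, so $h_0$ and $\theta_0$ are identified.
\item Suppose the means are zero and $\tau_j$ is constant. If $\lfloor(N-1)/2\rfloor>(1+\rho)^pK$, then $h\mapsto Ph$ is not injective on $\cH$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:id} for the proof. Taking $K_1=K$ shows that $N\le2^pK+1$ suffices as soon as $\rho>1$. For large $K$, the two parts locate the threshold for injectivity between approximately $(1+\rho)^pK$ and twice that number.

\section{Consistency}\label{sec:rates}

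The estimator is that of \cite[Algorithm 3]{singh}, except that the two lengthscales may differ. The same $n$ independent observations are used in both stages.

\begin{algorithm}[Two stage kernel ridge regression]\label{alg}
With $\lambda=n^{-1/2}$ and $\xi=n^{-1/5}$, compute
\begin{align*}
\hat P_{\cdot w}&=\argmin_{f\in H_\beta^K}\frac1n\sum_i\big(1\{W_i=w\}-f_{Z_i}(T_i)\big)^2+\lambda\|f\|^2_{H_\beta^K},\\
\hat h&=\argmin_{h\in\cH}\frac1n\sum_i\big(Y_i-(\hat Ph)_{Z_i}(T_i)\big)^2+\xi\|h\|_{\cH}^2,\qquad
\hat\theta(d)=\frac1n\sum_i\hat h(d,X_i,W_i).
\end{align*}
\end{algorithm}

\begin{theorem}[Minimax rate]\label{thm:rate}
For almost every first stage there are $c,C>0$ such that the following hold for each $B>0$. Let $\mathcal{M}$ be the set of structures with $\|h_0\|_{\cH}\le B$.
\begin{enumerate}
\item Under the conditions of Theorem~\ref{thm:order}(1) or Theorem~\ref{thm:cov}(1), uniformly over $\mathcal{M}$,
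$$\|\hat h-h_0\|_\infty+\|\hat\theta-\theta_0\|_\infty=O_p\big(n^{-c/\log\log n}\big).$$
\item If $p=1$, then over all estimators $\check\theta$, including those that know the first stage,
$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal{M}}\ \mathbb{P}\big(\|\check\theta-\theta_0\|_\infty\ge n^{-C/\log\log n}\big)\ge1/2 .$$
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:rate} for the proof. Identification here rests on analytic continuation, so one might expect a logarithmic rate. Instead the loss relative to a polynomial rate is a factor of $\log\log n$ in the exponent.

\section{Conclusion}\label{sec:conc}

A Gaussian tensor product kernel can stand in for missing levels of a negative control treatment, up to an explicit limit. This is identification by functional form. It relies on the lengthscale of the bridge being correctly bounded, and Proposition~\ref{prop:matern} shows that it disappears under finite smoothness. The rates are asymptotic, and I have not determined their constants. Two further cases remain open: the boundary $\rho=\rho^*$, which includes $N=2K+1$ with a common lengthscale, and the exact threshold for $p\ge2$.

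\appendix

\section{Fock space notation}\label{app:fock}

In Appendices~\ref{app:fock}--\ref{app:mult}, $G$ is any $r\times s$ matrix of series as in Definition~\ref{def:typical}, without conditioning, and $\Gamma(t)=e^{\beta t^2/2}G(t)$. Statements that hold almost surely continue to do so after conditioning. I write $\Pr$ and $\mathrm{E}$ for the law of the coefficients. Constants $c,C>0$ change from line to line and may depend on the realization of $G$, except inside probability estimates.

For scalar or vector valued entire functions $f=\sum_if_it^i$ on $\mathbb{C}^p$, the Fock space $F_a$ has norm
$$
\|f\|_a^2=\sum_i|f_i|^2\frac{i!}{a^{|i|}}=\Big(\frac a\pi\Big)^p\int_{\mathbb{C}^p}|f(t)|^2e^{-a|t|^2}\mathrm{d}t .
$$
Evaluation at $t$ has norm $e^{a|t|^2/2}$. The translations
$(V_\zeta f)(t)=f(t-\zeta)e^{a(\bar\zeta\cdot t-|\zeta|^2/2)}$
preserve the norm and act irreducibly on the scalar space \cite{folland}.

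The map $h\mapsto e^{at^2/2}h$ is an isometry from $H_a$ onto the elements of $F_a$ with real coefficients. Note that $|e^{at^2/2}|e^{-a|t|^2/2}=e^{-a|\im t|^2}$. Hence $|h(t)|\le\|h\|_{H_a}e^{a|\im t|^2}$. Also $H_a^\circ$ corresponds to $\bigcup_{a'<a}F_{a'}$. Equivalently, it consists of the entire functions, real on $\mathbb{R}^p$, such that
\begin{equation}\label{eq:interior}
|h(t)|\le Ce^{-\epsilon|\re t|^2+(a-\epsilon)|\im t|^2}\quad\text{for some }\epsilon>0 .
\end{equation}

Let $\Pi_L$ keep the Taylor coefficients with $\max_li_l<L$. Then $\Pi_L(qf)=\Pi_L(q\Pi_Lf)$. On the range of $\Pi_L$, multiplication by $t_l$ and differentiation in $t_l$ have norm at most $C\sqrt L$.

By Borel--Cantelli, the $g_{zwj}$ almost surely grow at most polynomially, with a nonrandom exponent. The numbers $e^{-\beta|t|^2}\beta^{|j|}|t^j|^2/j!$ are products of Poisson probabilities. Cauchy--Schwarz and the moments of the Poisson law therefore give
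\begin{equation}\label{eq:growth}
|\Gamma(t)|+|\nabla\Gamma(t)|\le C(1+|t|)^{C_0}e^{\beta|t|^2/2},\qquad |G(t)|\le C(1+|t|)^{C_0}e^{\beta|\im t|^2},
\end{equation}
with $C_0$ nonrandom. By the integral formula for the norm, for $L\ge2$,
\begin{equation}\label{eq:norm}
\|\Gamma\Pi_Lf\|_{a+\beta}\le L^C\|f\|_a .
\end{equation}

\section{Singular value bounds}

\begin{definition}
A number $a>0$ is \textit{admissible} for $(r,s)$ if there are positive integers $r_1,\dots,r_p$ with $\prod_lr_l\le r$ and $s\le\prod_l\lfloor r_l(1+\beta/a)\rfloor$. For $p=1$, this means $sa\le r(a+\beta)$.
\end{definition}

In this appendix, $b=a+\beta$ and $\kappa=a/b$. In the bases of normalized monomials, multiplication by $\Gamma$ from $F_a$ to $F_b$ has the entry
\begin{equation}\label{eq:entry}
g_{z,w,m-i}\prod_{l=1}^p\left\{\binom{m_l}{i_l}\kappa^{i_l}(1-\kappa)^{m_l-i_l}\right\}^{1/2}
\end{equation}
in row $(m,z)$ and column $(i,w)$. The entry is zero unless $m\ge i$ in every coordinate.

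I use the Carbery--Wright inequality \cite[Theorem 8]{carbery} in the following form. If $\Delta$ is a nonzero polynomial of degree at most $k$ in independent Gaussian variables, then $\Pr\{|\Delta|\le\epsilon^k(\mathrm{E}\Delta^2)^{1/2}\}\le Ck\epsilon$, with $C$ absolute.

\begin{lemma}[Few singular values are small]\label{lem:det}
Let $a$ be admissible. The matrix of $\Gamma\Pi_L$ has a square submatrix $A_L$, using all $sL^p$ columns and only rows with $\max_lm_l<L/\kappa$, with the following property almost surely for large $L$. If $A_L$ or $A_L^*$ has norm at most $\eta$ on a subspace of dimension $\nu\ge1$, then $\eta\ge L^{-CL^p/\nu}$.
\end{lemma}

\begin{proof}
\textit{Choice of rows.} Put $s_l=\lfloor r_l/\kappa\rfloor$. Give the labels $w$ distinct offsets $v_w$ in the grid $\prod_l\{0,1/s_l,\dots,1-1/s_l\}$. Give $\prod_lr_l$ of the labels $z$ offsets $u_z$ that enumerate $\prod_l\{0,1/r_l,\dots,1-1/r_l\}$. Identify column $(i,w)$ with the point $x=i+v_w$, and row $(m,z)$ with $m+u_z$. Match column $x$ to the row $\Phi(x)$ with coordinates
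$$\Phi_l(x_l)=\lfloor r_lx_l/\kappa\rfloor/r_l .$$
Each $\Phi_l$ is strictly increasing on $s_l^{-1}\mathbb{Z}$, so these rows are distinct. They define $A_L$. A matched pair has $i_l=\lfloor x_l\rfloor$ and $m_l=\lfloor x_l/\kappa\rfloor$. Hence $i_l\le m_l<L/\kappa$ and $|i_l-\kappa m_l|\le1$. Its binomial probabilities in \eqref{eq:entry} are thus at least $c/L$.

\textit{One monomial survives.} Assign the variable $g_{zwj}$ the cost $|j+u_z-v_w|^2$. In the expansion of $\det A_L$, a permutation $\sigma$ of the columns contributes either zero or a monomial of total cost $\sum_x|\Phi(\sigma x)-x|^2$. By the rearrangement inequality,
$$\sum_x\Phi_l((\sigma x)_l)\,x_l\le\sum_x\Phi_l(x_l)\,x_l ,$$
with equality only if $(\sigma x)_l=x_l$ for all $x$. The identity is therefore the unique permutation of least cost, and its monomial cannot cancel. With $k=sL^p$, this monomial has degree $k$ and a coefficient of modulus at least $L^{-Ck}$.

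\textit{Anticoncentration.} Express $\det A_L$ in standardized Gaussian variables. The means do not affect terms of degree $k$, and the relevant $\tau_j$ are at least $L^{-C}$. Orthogonality of Hermite polynomials gives $\mathrm{E}(\det A_L)^2\ge L^{-Ck}$. Carbery--Wright with $\epsilon=L^{-p-2}$ and Borel--Cantelli give $|\det A_L|\ge L^{-Ck}$ for large $L$. Finally, $|\det A_L|\le\eta^\nu\|A_L\|^{k-\nu}$, and $\|A_L\|\le L^C$ by \eqref{eq:norm}.
\end{proof}

The next step uses the fact that one approximate null vector generates many others.

\begin{lemma}[Left inverse]\label{lem:left}
Let $a$ be admissible and $M=\lceil2L/\kappa\rceil$. Almost surely, for large $L$ and all $f=\Pi_Lf$,
$$\|f\|_a\le\exp\big(CL^{p/(p+1)}\log L\big)\,\|\Pi_M\Gamma f\|_b .$$
\end{lemma}

\begin{proof}
Normalize $\|f\|_a=1$. Let $J=\lceil L^{p/(p+1)}\rceil$, and let $q=\Pi_Jq$ be a scalar polynomial whose largest coefficient has modulus one. I claim that $\|qf\|_a\ge L^{-CJ}$.

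Put $\varphi=|f|e^{-a|t|^2/2}$. By Markov's inequality, half the integral of $\varphi^2$ lies in a ball $|t|\le C\sqrt L$. So $\varphi(\zeta)\ge L^{-C}$ at some point of that ball. On the doubled ball, $\varphi$ is $C\sqrt L$-Lipschitz. Hence $\varphi\ge L^{-C}$ on a polydisc of radius $L^{-C}$ centered at $\zeta$. The expansion of $q$ about $\zeta$ has a coefficient of modulus at least $L^{-CJ}$, since expanding back about zero multiplies the largest coefficient by at most $L^{CJ}$. The monomials $(t-\zeta)^j$ are orthogonal on the polydisc. Integrating $|q|^2\varphi^2$ over it proves the claim.

On the other hand,
$$\|A_{2L}(qf)\|_b\le\|\Pi_M(q\,\Pi_M\Gamma f)\|_b\le L^{CJ}\|\Pi_M\Gamma f\|_b .$$
The multiples $qf$ span a space of dimension $J^p$. Lemma~\ref{lem:det} gives $L^{CJ}\|\Pi_M\Gamma f\|_b\ge L^{-CL^p/J^p}$, which is the result.
\end{proof}

For the adjoint, I must first exclude approximate null vectors concentrated at one point.

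\begin{lemma}[Pointwise rank]\label{lem:rank}
Let $p=1$ and $s>r$. Almost surely, for large $L$ and all complex $|\zeta|\le L$, the $r$-th singular value of $\tilde\Gamma(\zeta)=e^{-\beta|\zeta|^2/2}\Gamma(\zeta)$ is at least $L^{-C}$.
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, for large $L$ the map $\tilde\Gamma$ is bounded by $L^{C_1}$ and is $L^{C_1}$-Lipschitz on the disc, with $C_1$ nonrandom. Work on this event. The entries are $\sum_jg_{zwj}\omega_j$, where $\omega_j=e^{-\beta|\zeta|^2/2}(\sqrt\beta\zeta)^j/\sqrt{j!}$. At the Poisson mode $j=\lfloor\beta|\zeta|^2\rfloor$, we have $|\omega_j|\ge L^{-C}$.

For real $\zeta$ and a real unit vector $v$, the $s$ entries of $v^\top\tilde\Gamma(\zeta)$ are independent with densities at most $L^C$. A net of mesh $\eta L^{-C_1}$ for $(\zeta,v)$ has at most $L^C\eta^{-r}$ points. So the probability that $|v^\top\tilde\Gamma(\zeta)|\le\eta$ for some such pair is at most $L^C\eta^{s-r}$. This is summable for $\eta=L^{-C_2}$ with $C_2$ large. The claim follows on the real segment, and by the Lipschitz bound on the strip $|\im\zeta|\le L^{-C_1-C_2-1}$.

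Outside the strip, $|\im(\bar\omega_j\omega_{j+1})|=|\omega_j|^2|\im\zeta|\sqrt{\beta/(j+1)}\ge L^{-C}$. So for a complex unit vector $v$, the entries of $v^\top\tilde\Gamma(\zeta)$ have planar densities at most $L^C$. The net now has at most $L^C\eta^{-2r-1}$ points. The resulting probability $L^C\eta^{2s-2r-1}$ is again summable when $\eta$ is a large negative power of $L$.
\end{proof}

\begin{lemma}[Right inverse]\label{lem:right}
Let $p=1$, $s>r$, and $a=r\beta/(s-r)$. Almost surely, for large multiples $M$ of $s$, the map $B_M=\Pi_M\Gamma:\Pi_MF_a^s\to\Pi_MF_b^r$ has a right inverse of norm at most $\exp(C\sqrt M\log M)$.
\end{lemma}

\begin{proof}
On either space, let $S$ be multiplication by $t$ followed by $\Pi_M$. Then $B_MS=SB_M$ and $\|S\|\le C\sqrt M$. I first show that for all $u\in\Pi_MF^r_b$ and $\zeta\in\mathbb{C}$,
\begin{equation}\label{eq:hautus}
\|u\|_b\le M^{C_3}\left\{\|B_M^*u\|_a+\frac{\|(S-\zeta)^*u\|_b}{1+|\zeta|}\right\}.
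\end{equation}
For $|\zeta|>M$ this follows from the bound on $\|S\|$. Otherwise let $k_\zeta=V_\zeta1\in F_a$. By Lemma~\ref{lem:rank}, some $v\in\mathbb{C}^s$ with $|v|\le M^C\|u\|_b$ satisfies $\Gamma(\zeta)vk_\zeta(\zeta)=u(\zeta)$. Hence $u=\Gamma vk_\zeta+(t-\zeta)f$ with $f$ entire. By \eqref{eq:growth}, $\|\Gamma vk_\zeta\|_b\le M^C|v|$. Moreover $\|f\|_b\le\sqrt b\,\|(t-\zeta)f\|_b$, as one sees from the coefficients when $\zeta=0$ and by translation in general. Thus
$$u=B_M\Pi_M(vk_\zeta)+(S-\zeta)\Pi_Mf,\qquad |v|+\|f\|_b\le M^C\|u\|_b .$$
Taking the inner product with $u$ proves \eqref{eq:hautus}.

For $u\ne0$, write $\varrho(u)=\|B_M^*u\|_a/\|u\|_b$, and put $C_4=C_3+1$. Suppose $\varrho(u)\le M^{-C_4}$, and let $u'=(S-\zeta)^*u$. By \eqref{eq:hautus}, $\|u'\|_b\ge\frac12(1+|\zeta|)M^{-C_3}\|u\|_b$. Since $B_M^*u'=(S-\zeta)^*B_M^*u$, it follows that $\varrho(u')\le M^{C_4}\varrho(u)$.

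Let $J=\lceil\sqrt M\rceil$. It suffices to show $\varrho(u)\ge M^{-CJ}$ for every $u\neq0$, so assume $\varrho(u)\le M^{-C_4J}$. Factor any nonzero polynomial $q$ of degree below $J$ and apply the previous paragraph to each factor. This gives $q(S)^*u\ne0$ and $\varrho(q(S)^*u)\le M^{C_4J}\varrho(u)$. With zero, these vectors form a space of dimension $J$.

Here $\kappa=r/s$. For $L=\kappa M$, the matrix $A_L$ has $sL=rM$ rows, so it uses every row with $m<M$. Hence $A_L^*=\Pi_LB_M^*$. Lemma~\ref{lem:det} gives $M^{C_4J}\varrho(u)\ge M^{-CM/J}$, as required.
\end{proof}

\section{Stability and solvability}\label{app:mult}

For real $a$ of either sign, define
$$
|f|_{a,R}=\sup_{|t|\le R}|f(t)|e^{-a|t|^2/2},\qquad [h]_{a,R}=\sup_{|t|\le R}|h(t)|e^{-a|\im t|^2},
$$
where $t$ ranges over $\mathbb{C}^p$. The next result says that below the critical value, multiplication by $G$ adds the full amount $\beta$ to the growth of a function.

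\begin{proposition}[Stability]\label{prop:stable}
Let $a_*$ be admissible, and let $a\le a'<a_*$ be real. Almost surely there are $c,\delta>0$ such that, as $R\to\infty$ and uniformly over entire $h$,
$$[h]_{a,\delta R}\le e^{o(R^2)}[Gh]_{a+\beta,R}+e^{-cR^2}[h]_{a',R}.$$
\end{proposition}

\begin{proof}
Fix $\max(a',0)<a_1<a_2<a_*$ and put $b_*=a_*+\beta$. I first prove
\begin{equation}\label{eq:onestep}
|f|_{a,\delta R}\le e^{o(R^2)}|\Gamma f|_{a+\beta,R}+e^{-cR^2}|f|_{a_1,R}.
\end{equation}

\textit{Localization.} For $|\zeta|\le\delta R$, let $f_\zeta=f\exp\{(a_*-a)(\bar\zeta\cdot t-|\zeta|^2/2)\}$. Then
$$|f_\zeta(t)|e^{-a_*|t|^2/2}=|f(t)|e^{-a|t|^2/2}e^{-(a_*-a)|t-\zeta|^2/2}.$$
The same computation gives $|\Gamma f_\zeta|_{b_*,R}\le|\Gamma f|_{a+\beta,R}$. Also $|f_\zeta|_{a_2,R}\le e^{C\delta^2R^2}|f|_{a_1,R}$.

\textit{Truncation.} Let $a''>0$ and $2\le M\le a''R^2/p$. Cauchy's estimate on the torus with radii $\sqrt{i_l/a''}$, together with Stirling's formula, gives $\|\Pi_Mu\|_{a''}\le M^C|u|_{a'',R}$ for every entire $u$. Take $L=\lfloor c_0R^2\rfloor$, and take $M$ as in Lemma~\ref{lem:left} for $a_*$, with $c_0$ so small that $pM\le a_2R^2$. Then
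$$
\|\Pi_M\Gamma f_\zeta\|_{b_*}\le R^C|\Gamma f|_{a+\beta,R},\qquad
\|(\Pi_M-\Pi_L)f_\zeta\|_{a_*}\le R^C(a_2/a_*)^{L/2}|f_\zeta|_{a_2,R}.
$$
Now $\Pi_M\Gamma\Pi_Lf_\zeta=\Pi_M\Gamma f_\zeta-\Pi_M\Gamma(\Pi_M-\Pi_L)f_\zeta$. By Lemma~\ref{lem:left} and \eqref{eq:norm},
$$\|\Pi_Lf_\zeta\|_{a_*}\le e^{o(R^2)}|\Gamma f|_{a+\beta,R}+e^{-c_1R^2}|f_\zeta|_{a_2,R},$$
where $c_1>0$ does not depend on $\delta$.

\textit{Evaluation.} Cauchy's estimate on the polydisc of radius $R/\sqrt p$ gives, for small $\delta$,
$$|(f_\zeta-\Pi_Lf_\zeta)(\zeta)|\le(C\delta)^Le^{a_2R^2/2}|f_\zeta|_{a_2,R}\le e^{-c_1R^2}|f_\zeta|_{a_2,R}.$$
The quantity $|f(\zeta)|e^{-a|\zeta|^2/2}=|f_\zeta(\zeta)|e^{-a_*|\zeta|^2/2}$ is at most the sum of the last two bounds. Choosing $C\delta^2\le c_1/2$ proves \eqref{eq:onestep}.

\textit{Iteration.} Apply \eqref{eq:onestep} to $f=e^{at^2/2}h$. Since $|t|\ge|\im t|$, this gives
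$$[h]_{a,\delta R}\le e^{o(R^2)}[Gh]_{a+\beta,R}+e^{-cR^2}[h]_{(a+a_1)/2,R}.$$
The argument is valid for every $a<a_1$. Finitely many iterations of $a\mapsto(a+a_1)/2$ pass $a'$. Chain the corresponding inequalities over nested radii, and use that $[\cdot]_{a,R}$ is nonincreasing in $a$.
\end{proof}

\begin{proposition}[Solvability]\label{prop:solve}
Let $p=1$, $s>r$, $a_*=r\beta/(s-r)$, and $b=a_*+\beta$. Almost surely, for every $a>a_*$ and $\gamma\in(H_b^\circ)^r$, there is an $h\in(H_a^\circ)^s$ with $Gh=\gamma$.
\end{proposition}

\begin{proof}
I first solve $\Gamma f=\psi$ for $\psi\in F_b^r$, with $f\in F^s_{a'}$ for all $a'>a_*$. Let $M_0$ be a large multiple of $s$, $M_\ell=2^\ell M_0$, and $k_\ell=\lceil M_\ell^{2/3}\rceil$. By Lemma~\ref{lem:right}, there is a polynomial $f_{-1}$ such that $\psi_0=\psi-\Gamma f_{-1}$ vanishes to order $M_0$ at zero.

Suppose $\psi_\ell\in F^r_b$ vanishes to order $M=M_\ell$, and write $k=k_\ell$. The coefficient formula gives $\|t^{-k}\psi_\ell\|_b\le(2b/M)^{k/2}\|\psi_\ell\|_b$. The right inverse of $B_{2M}$ has norm at most $e^k$. So there is a polynomial $u_\ell$ of degree below $2M$ with
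$$\Pi_{2M}(\Gamma u_\ell-t^{-k}\psi_\ell)=0,\qquad\|u_\ell\|_{a_*}\le(C/M)^{k/2}\|\psi_\ell\|_b .$$
Put $f_\ell=t^ku_\ell$ and $\psi_{\ell+1}=\psi_\ell-\Gamma f_\ell$, which vanishes to order $M_{\ell+1}$. We have $\|f_\ell\|_{a_*}\le(CM)^{k/2}\|u_\ell\|_{a_*}$. By \eqref{eq:norm}, $\|\psi_{\ell+1}\|_b\le C^k\|\psi_\ell\|_b$. The $k_\ell$ grow geometrically, so $\|\psi_\ell\|_b\le C^{k_\ell}\|\psi_0\|_b$.

For $a'>a_*$, use $|t|^{2k}e^{-(a'-a_*)|t|^2}\le(Ck)^k$ in the integral formula. It gives
$$\|f_\ell\|_{a'}\le(Ck_\ell)^{k_\ell/2}\|u_\ell\|_{a_*}\le(Ck_\ell/M_\ell)^{k_\ell/2}\|\psi_0\|_b .$$
This is summable. Hence $f=\sum_{\ell\ge-1}f_\ell$ lies in $F_{a'}^s$, and every Taylor coefficient of $\Gamma f-\psi$ vanishes.

Now let $\gamma\in(H^\circ_b)^r$. By \eqref{eq:interior}, $\psi=e^{(b+\epsilon)t^2/2}\gamma$ lies in $F_b^r$ for all small $\epsilon>0$. Solve $\Gamma f=\psi$, replace the coefficients of $f$ by their real parts, and put $h=e^{-(a_*+\epsilon)t^2/2}f$. Then $Gh=\gamma$ and $h\in(H^\circ_{a_*+\epsilon})^s$. Take $\epsilon<a-a_*$.
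\end{proof}

\section{Identification proof}\label{app:id}

From now on $G$ is $K\times(N-1)$. For $K\ge2$, let $Q$ be a $(K-1)\times K$ matrix with orthonormal rows and $Q\one=0$. The matrix $QG$ is again of the type in Definition~\ref{def:typical}, so the previous appendices apply to it. In particular $QG(d)$ has full row rank everywhere when $p=1$, by Lemma~\ref{lem:rank}. By \eqref{eq:split}, so does $P(d)$.

\subsection{Uniqueness}

Write $\Lambda(\epsilon)=\log(1/\epsilon)/\log\log(1/\epsilon)$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{L^2}$ are over $\Omega$.

\begin{lemma}[Continuation and approximation]\label{lem:cont}
Let $f$ be entire and real on $\mathbb{R}^p$, with $|f(t)|\le Ae^{A|t|^2}$. The following hold for small $\epsilon$, with constants that depend on $f$ only through $A$.
\begin{enumerate}
\item If $\|f\|_{L^2}\le\epsilon$, then $|f(t)|\le e^{-R^2}$ on the complex ball $|t|\le R$, for some $R=R(\epsilon)$ with $R^2\ge c\Lambda(\epsilon)$.
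\item For fixed $a>0$, some $h\in H_a$ has $\|h-f\|_\infty\le\epsilon$ and $\|h\|_{H_a}\le e^{C\Lambda(\epsilon)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_{<m}$ be the Taylor polynomial of total degree below $m$. Cauchy's estimate along complex lines gives $|f-f_{<m}|\le(C|t|^2/m)^{m/2}$ for $|t|^2\le cm$.

For the first claim, take the largest $m$ with $m^{-m/2}\ge\epsilon$, so $m\asymp\Lambda(\epsilon)$. Then $\|f_{<m}\|_{L^2}\le(C/m)^{m/2}$. Expansion in Legendre polynomials gives $|f_{<m}(t)|\le(CR)^m\|f_{<m}\|_{L^2}$ for $|t|\le R$ and $R\ge1$. With $R^2=cm$ and $c$ small, $|f(t)|\le(CR^2/m)^{m/2}\le e^{-R^2}$.

For the second, $u=e^{at^2/2}f$ lies in $F_{a'}$ for some $a'>a$. Put $h=e^{-at^2/2}u_{<m}$. Its norm is at most $(a'/a)^{m/2}\|u\|_{a'}$, and its error is at most $(C/m)^{m/2}$. Take $m=\lceil3\Lambda(\epsilon)\rceil$.
\end{proof}

\begin{proposition}[Modulus of continuity]\label{prop:mod}
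Under the conditions of Theorem~\ref{thm:order}(1) or Theorem~\ref{thm:cov}(1), almost surely, for all small $\epsilon$,
$$\|h\|_{\cH}\le1\ \text{ and }\ \|Ph\|_{L^2}\le\epsilon\quad\Longrightarrow\quad\|h\|_\infty\le e^{-c\Lambda(\epsilon)} .$$
\end{proposition}

\begin{proof}
Put $a=\alpha-\beta$. Either set of conditions implies the following.
\begin{enumerate}
\item[(i)] Some number above $\alpha$ is admissible for $(K,N-1)$.
\item[(ii)] Either $a<0$, or $K\ge2$ and some number above $a$ is admissible for $(K-1,N-1)$.
\end{enumerate}
Indeed, $\rho>\rho^*$ is equivalent to the two inequalities $(N-1)\alpha<K(\alpha+\beta)$ and $(N-1)a<(K-1)(a+\beta)$. In Theorem~\ref{thm:cov}(1), numbers slightly above $\alpha$ satisfy (i). There $a\le0$, and all small positive numbers are admissible for $(K-1,N-1)$ if $K\ge2$.

Let $\gamma=Ph$. By \eqref{eq:growth} and Lemma~\ref{lem:cont}, $|\gamma|\le Ce^{-R^2}$ on the ball of radius $R$, where $R^2\ge c\Lambda(\epsilon)$. Since $h\in\cH$, both $[\bar h]_{\alpha,R}$ and $[\tilde h]_{\alpha,R}$ are bounded by a constant. By \eqref{eq:split}, so is $[G\tilde h]_{\alpha,R}$. Proposition~\ref{prop:stable} with $a'=\alpha$, which applies by (i), gives
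$$[\tilde h]_{a,\delta R}\le e^{o(R^2)} .$$

If $a<0$, then $|e^{at^2/2}\tilde h|\le e^{a\delta^2R^2/2+o(R^2)}$ on the sphere $|t|=\delta R$. The maximum principle gives $\|\tilde h\|_\infty\le e^{-cR^2}$.

If $a\ge0$, use $QG\tilde h=Q\gamma$. By (ii), Proposition~\ref{prop:stable} applies to $QG$ with $a'=a$ at radius $\delta R$. It gives
$$[\tilde h]_{a,\delta'\delta R}\le e^{o(R^2)}\big(e^{-R^2}+e^{-c\delta^2R^2}\big),$$
so again $\|\tilde h\|_\infty\le e^{-cR^2}$. In both cases $\bar h\one=\gamma-G\tilde h$ bounds the remaining component.
\end{proof}

Letting $\epsilon\to0$ proves injectivity in Theorems~\ref{thm:order}(1) and~\ref{thm:cov}(1). Identification follows from \eqref{eq:bridge}.

\subsection{Observationally equivalent structures}

\begin{lemma}[Realization]\label{lem:real}
Let $p=1$. There is an $\eta>0$ such that every $h$ in the bridge space with $\max_w\|h_w\|_\infty\le\eta$ is the bridge of a structure in which $Y\in\{-1,1\}$ and
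$$\mathbb{P}(Y=y,W=w|d,z)=\tfrac12\big\{P_{zw}(d)+y(Ph)_z(d)/N\big\}.$$
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ with $P_{zw}>\eta/N$ on $\Omega$. Let $U\in\{1,\dots,N\}$ have law $\mathbb{P}(u|d,z)=(P_{zu}(d)-\eta/N)/(1-\eta)$. Draw $W$ from $U$ by the transition matrix $\Xi=(1-\eta)I+\eta\one\one^\top/N$. This reproduces $P$, and overlap holds.

Using an independent uniform variable, let $Y^{(d)}\in\{-1,1\}$ have mean $(\Xi h(d))_u/(N\Xi_{uw})$ given $(U,W)=(u,w)$. This mean lies in $[-1,1]$. Then $\mathbb{E}[Y^{(d)}1\{W=w\}|U=u]=(\Xi h(d))_u/N$. Summing over $w$ verifies Assumption~\ref{a:nc}. Averaging over $u$ gives the stated law.
\end{proof}

Let $\pi\in\mathbb{R}^N$ be the marginal law of $W$. The dose response of this structure is $\pi^\top h(d)$.

\begin{lemma}[A direction that moves the dose response]\label{lem:dir}
Let $p=1$. Almost surely, for every $\pi\ne0$ there are $d_0\in\Omega$ and $v\in\ker P(d_0)$ such that $P(d_0)$ has rank $K$ and $\pi^\top v\ne0$.
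\end{lemma}

\begin{proof}
Fix distinct $d_1,\dots,d_N$. The matrices $G(d_i)$ have a joint density, by the Vandermonde determinant. Consider the condition that all $P(d_i)$ have rank $K$ and that their row spaces have trivial common intersection. It is Zariski open. It is also satisfiable: since $K<N$, take for $P(d_i)$ a matrix of rank $K$ with unit row sums and zero $i$-th column. So it holds almost surely, and $\pi$ lies outside one of the row spaces.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matern}]
With $(d_0,v)$ from Lemma~\ref{lem:dir}, define
\begin{equation}\label{eq:cramer}
h^\dagger=\det(PP^\top)\,v-P^\top\operatorname{adj}(PP^\top)Pv .
\end{equation}
This function is entire, $Ph^\dagger=0$, and $\pi^\top h^\dagger(d_0)\ne0$. Apply Lemma~\ref{lem:real} to zero and to a small multiple of $h^\dagger$.
\end{proof}

\subsection{Remaining claims}

\begin{proof}[Proof of Theorem~\ref{thm:order}(2)]
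I claim that for some $b>\beta$, every $\gamma\in(H_b^\circ)^K$ equals $Ph$ for some $h\in(H_\alpha^\circ)^N$. There are three cases.
\begin{enumerate}
\item Suppose $\rho<(N-K-1)/K$. Then $N-1>K$ and $\alpha>a_*=K\beta/(N-1-K)$. Take $b=a_*+\beta$ and $\bar h=0$, and solve $G\tilde h=\gamma$ by Proposition~\ref{prop:solve}.
\item Suppose $\rho<(N-K)/(N-1)$ and $K\ge2$. Then $\alpha-\beta>a_*=(K-1)\beta/(N-K)$. Take $b=a_*+\beta<\alpha$. Solve $QG\tilde h=Q\gamma$ with $\tilde h\in(H^\circ_{\alpha-\beta})^{N-1}$. Then $\gamma-G\tilde h=\bar h\one$ for a scalar function $\bar h$, which lies in $H_\alpha^\circ$ by \eqref{eq:interior} and \eqref{eq:growth}.
\item Suppose $\rho<1$ and $K=1$. Take $b=\alpha$, $\tilde h=0$, and $\bar h=\gamma$.
\end{enumerate}
Since $H_\beta^\circ\subset H_b^\circ$, existence follows.

Take $(d_0,v)$ from Lemma~\ref{lem:dir}. Let $\chi(t)=e^{-\epsilon(t^2-d_0^2)}$ with $0<\epsilon<\min(\alpha,b-\beta)$. The entire function $\chi Pv/(t-d_0)$ lies in $(H_b^\circ)^K$, so it equals $Pu$ with $u\in(H_\alpha^\circ)^N$. Then $h=\chi v-(t-d_0)u$ lies in $\cH$ and satisfies $Ph=0$ and $h(d_0)=v$. By Lemma~\ref{lem:real}, zero and a small multiple of $h$ yield the same observed law and different dose responses.
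\end{proof}

\begin{proof}[Proof of nonexistence in Theorem~\ref{thm:order}(1)]
Let $\mathcal{E}$ be the class of entire vectors, real on $\mathbb{R}$, with $|h(t)|\le C_\epsilon e^{\alpha|\im t|^2+\epsilon|t|^2}$ for every $\epsilon>0$. For $h\in\mathcal{E}$, we have $e^{-\epsilon t^2}h\in H^N_{\alpha+2\epsilon}$. For small $\epsilon$, $\beta/(\alpha+2\epsilon)$ still exceeds $\rho^*$. Hence $P$ is injective on $\mathcal{E}$.

Suppose every $\gamma\in(H_\beta^\circ)^K$ has a solution in $\cH$. Solving for the columns of $e^{-\beta t^2/2}I$ gives an entire $N\times K$ matrix $\Psi$ with $P\Psi=I$, such that $e^{-\beta t^2/2}\Psi$ has columns in $\cH$. For a polynomial vector $f$, the solution for $\gamma=e^{-\beta t^2/2}f$ must be $\Psi\gamma$, by injectivity on $\mathcal{E}$.

For $\beta'<\beta$, the closed graph theorem makes the map from $f\in F^K_{\beta'}$ to its solution bounded. Thus $|\Psi(t)e^{-\beta t^2/2}f(t)|\le C\|f\|_{\beta'}e^{\alpha|\im t|^2}$ for polynomials $f$. Maximizing over $f$ gives
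$$|\Psi(t)|\le Ce^{(\alpha-\beta)|\im t|^2+(\beta-\beta')|t|^2/2}.$$
Since $\beta'$ is arbitrary, \eqref{eq:growth} places the columns of $I-\Psi P$ in $\mathcal{E}$. They are annihilated by $P$, so $\Psi P=I$. This is impossible for $K<N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}(2)]
Let $s=\lfloor(N-1)/2\rfloor$, $b=\alpha+\beta$, and $\kappa=\alpha/b$. From two disjoint blocks $\Gamma_1,\Gamma_2$ of $s$ columns, form $\Gamma^c=\Gamma_1+\mathrm{i}\Gamma_2$. It suffices to find a nonzero $f\in F_\alpha^s$ with $\Gamma^cf=0$. Indeed, $\Gamma$ then annihilates $(f,\mathrm{i}f)$, padded by zero if necessary. The real or imaginary parts of its coefficients give a nonzero $\tilde h\in H_\alpha^{N-1}$ with $G\tilde h=0$, and one takes $\bar h=0$.

Define a bounded positive operator $\mathsf{T}$ on $F_\alpha^s$ by
$$
\langle f,\mathsf{T}f\rangle=\Big(\frac b\pi\Big)^p\int\frac{|\Gamma^cf|^2e^{-b|t|^2}}{1+|\Gamma^c|^2e^{-\beta|t|^2}}\,\mathrm{d}t\le\|\Gamma^cf\|_b^2 .
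$$
Its null space is the one sought. Let $\mathsf{R}_\eta=\eta(\mathsf{T}+\eta)^{-1}$. The coefficients of $\Gamma^c$ are i.i.d.\ circular Gaussians, so its law is invariant under translations $V_\zeta$ and under unitary mixing of columns. These operations act irreducibly on $F_\alpha^s$. By Schur's lemma, $\mathrm{E}\mathsf{R}_\eta=c_\eta I$.

Choose $\mu>1/\kappa=1+\rho$ with $s>K\mu^p$, and put $M=\lceil\mu L\rceil$. The equations $f=\Pi_Lf$ and $\Pi_M\Gamma^cf=0$ define a space of dimension at least $sL^p-KM^p$. Since $\mathsf{R}_\eta\ge0$ and $\mathsf{R}_\eta\ge I-\mathsf{T}/\eta$, taking the trace over this space gives
$$c_\eta sL^p=\mathrm{E}\operatorname{tr}(\Pi_L\mathsf{R}_\eta\Pi_L)\ge sL^p-KM^p-\eta^{-1}\mathrm{E}\|(I-\Pi_M)\Gamma^c\Pi_L\|^2_{HS}.$$
In \eqref{eq:entry}, $\kappa$ times the $l$-th binomial term is the probability that success number $i_l+1$ in Bernoulli$(\kappa)$ trials occurs at trial $m_l+1$. This waiting time has mean at most $L/\kappa$ and variance $O(L)$. By Chebyshev's inequality, each column contributes $O(1/L)$ to the last expectation. Letting $L\to\infty$ gives $c_\eta\ge1-K\mu^p/s>0$.

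As $\eta\to0$, $\mathsf{R}_\eta$ converges strongly to the projection onto $\ker\mathsf{T}$. So $\ker\mathsf{T}\ne\{0\}$ with positive probability. This event is invariant under $\Gamma^c\mapsto V_\zeta\Gamma^c$. For $\zeta\neq0$ that transformation of the Gaussian law is mixing, because $V_{k\zeta}\to0$ weakly as $k\to\infty$. The event therefore has probability one.
\end{proof}

\section{Consistency proof}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(1)]
Let $\mu_i,\hat\mu_i\in\cH$ represent $h\mapsto(Ph)_{Z_i}(T_i)$ and $h\mapsto(\hat Ph)_{Z_i}(T_i)$. Then $\|\mu_i\|_{\cH}\le1$. The quantity $\delta_n^2=n^{-1}\sum_i\|\hat\mu_i-\mu_i\|_{\cH}^2$ is the in-sample squared error of the first stage, summed over $w$. All bounds below are uniform over $\mathcal{M}$.

\textit{First stage.} Condition on the design. The squared bias of kernel ridge regression for column $w$ is at most $\inf_f\{\|f-P_{\cdot w}\|_\infty^2+\lambda\|f\|^2\}$. Its variance is at most $1/(n\lambda)$, because the kernel matrix has trace $n$. Lemma~\ref{lem:cont}(2) with $\epsilon=1/n$ gives $\mathbb{E}\delta_n^2\le n^{-1/2+o(1)}$. Hence $\delta_n=o_p(\xi)$.

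\textit{Second stage.} Put $\Delta=\hat h-h_0$. Comparing the objective at $\hat h$ and $h_0$ gives
$$
\frac1n\sum_i\langle\Delta,\hat\mu_i\rangle^2+\xi\|\hat h\|_{\cH}^2\le2\Big\langle\Delta,\frac1n\sum_i(Y_i-\langle h_0,\hat\mu_i\rangle)\hat\mu_i\Big\rangle+\xi B^2 .
$$
Replacing $\hat\mu_i$ by $\mu_i$ changes the average on the right by $O(\delta_n+\delta_n^2)$. By \eqref{eq:bridge}, it then has independent, bounded, centered terms. So its norm is $o_p(\xi)$. It follows that $\|\hat h\|_{\cH}=O_p(1)$ and $n^{-1}\sum_i\langle\Delta,\mu_i\rangle^2=O_p(\xi)$. The operator $n^{-1}\sum_i\mu_i\otimes\mu_i$ is within $O_p(n^{-1/2})$ of its mean in Hilbert--Schmidt norm. The lower bound on the density of $(T,Z)$ then gives $\|P\Delta\|_{L^2}=O_p(n^{-1/10})$.

\textit{Inversion.} Apply Proposition~\ref{prop:mod} to $\Delta/(1+\|\Delta\|_{\cH})$ with $\epsilon=n^{-1/11}$. This gives the rate for $\hat h$. Finally, $\|\hat\theta-\theta_0\|_\infty\le\|\Delta\|_\infty+O_p(Bn^{-1/2})$, because the empirical mean embedding of $(X,W)$ converges at rate $n^{-1/2}$.
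\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(2)]
By \eqref{eq:growth}, the entries of $h^\dagger$ in \eqref{eq:cramer} satisfy the hypothesis of Lemma~\ref{lem:cont}. So there are $u_n\in\cH$ with $\|u_n-h^\dagger\|_\infty\le1/n$ and $\|u_n\|_{\cH}\le e^{C_5\Lambda(1/n)}$. Put $h_n=e^{-(C_5+1)\Lambda(1/n)}u_n$. Then $\|h_n\|_{\cH}\to0$ and $\|Ph_n\|_\infty=o(1/n)$, while $|\pi^\top h_n(d_0)|\ge ce^{-(C_5+1)\Lambda(1/n)}$.

For large $n$, Lemma~\ref{lem:real} gives two structures in $\mathcal{M}$ with bridges $0$ and $h_n$. Their laws for $n$ observations are within $o(1)$ in total variation. Their dose responses differ at $d_0$ by more than $2n^{-(C_5+2)/\log\log n}$. Any estimator therefore errs by at least half this amount under one of them, with probability at least $1/2-o(1)$.
\end{proof}

\end{document}
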